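# Memoryless Sequences for Continuous Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed sequence is memoryless when continuous functions of its recent past have no long-run advantage over a constant prediction. Frongillo and Nobel (2020) showed that, for convex differentiable losses, a bounded sequence is memoryless exactly when the constant is conditionally optimal under every weak limit of its empirical measures. We give a short proof of this theorem that uses no derivatives. If some prediction beats the constant on a set of histories, then a continuous rule that switches to it near that set has negative regret. The argument requires only continuity of the loss, so it also covers absolute loss, pinball loss, and non-convex losses, with no side conditions on the weak limits.

**Keywords:** individual sequences, property elicitation, weak convergence.

## 1. Introduction

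A single numerical sequence comes with no probability law, but one can still ask whether its past helps to forecast its future. Nobel (2004) called a sequence *memoryless* if, under squared loss, no continuous rule with finite memory improves asymptotically on a constant. He related this deterministic notion to martingale differences through the limiting distributions of sliding blocks of the sequence. Frongillo and Nobel (2020, Theorem 9) found the corresponding characterization for every convex differentiable loss: in each limiting distribution, the constant must minimize the conditional expected loss of the next term.

Their proof passes through gradients. It begins with an orthogonality lemma for families of prediction sequences, whose proof involves the star interior of the family, a weak limit of auxiliary triples, and a Lipschitz bound on a first-order remainder. Orthogonality is then converted into the vanishing of a conditional gradient. Finally, the subgradient inequality and a uniform Taylor estimate relate that gradient to the loss again.

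Both sides of the characterization concern only values of the loss, and in this paper we compare those values directly. Subsequential limits of the regret are expected loss differences under weak limits. For any one weak limit, a failure of conditional optimality is detected by an explicit predictor that interpolates between two constants. These two observations prove the theorem, and show that neither convexity nor differentiability of the loss is needed.

### 1.1. Related Work

The definition of memorylessness and the use of empirical weak limits are due to Nobel (2004). The link with elicitation is due to Frongillo and Nobel (2017, 2020). We keep their framework, including their compactness and stationarity arguments. The 2020 paper treats further losses by two additional methods: a subgradient version of orthogonality, for weak limits that avoid the kinks of the loss, and reparametrization by a link function. Section 5 compares these extensions with the result here.

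The principle behind our key lemma, that minimization and integration can be interchanged over a rich class of functions, is classical. See Rockafellar and Wets (1998, Theorem 14.60) for decomposable spaces, Bouchitté and Valadier (1988) for patching by continuous partitions of unity, and Steinwart, Hush, and Scovel (2006) for classes that approximate the Bayes risk. In forecast evaluation, the easy direction of the lemma appears in Holzmann and Eulert (2014, Theorem 1). Dimitriadis, Fissler, and Ziegel (2022, Theorem 1) prove a converse for M-estimation by conditioning the distribution on an event where optimality fails, and they combine null sets through a countable dense set, as we do. Our contribution is to observe that an elementary case of the interchange principle replaces the whole gradient analysis. We prove that case in full, and rely on none of the results just cited.

## 2. Memoryless Sequences and Elicited Properties

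This section fixes the setting and the meaning of conditional optimality.

### 2.1. Basic Assumptions

A prediction $x\in\mathcal X$ followed by an outcome $y\in\mathcal Y$ costs $\ell(x,y)$. We assume that

- **B1.** $\mathcal X\subseteq\mathbb R^d$ is convex;
- **B2.** $\mathcal Y\subseteq\mathbb R^d$ is closed;
- **B3.** $\ell:\mathcal X\times\mathcal Y\to\mathbb R$ is jointly continuous.

Assumptions A1–A5 of Frongillo and Nobel (2020) consist of these together with three more: $\mathcal X$ is open, $\ell$ is convex in $x$, and $\ell$ has a jointly continuous gradient in $x$.

Given a reference prediction $c\in\mathcal X$, we write
$$\Delta(x,y)=\ell(x,y)-\ell(c,y).$$

### 2.2. Memoryless Sequences

Let $\mathcal C_k$ denote the bounded continuous maps $\mathcal Y^k\to\mathcal X$, and write $y_i^j=(y_i,\ldots,y_j)$. The *regret* of $g\in\mathcal C_k$ against $c$ on a sequence $\mathbf y\in\mathcal Y^{\mathbb N}$ is
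$$R_n(g)=\frac1n\sum_{i=1}^n\Delta\big(g(y_{i-k}^{i-1}),\,y_i\big),$$
where the first $k$ predictions are set to some fixed $x_0\in\mathcal X$.

**Definition 1** *The sequence $\mathbf y$ is $\ell$-memoryless for $c$ if $\liminf_n R_n(g)\ge0$ whenever $k\ge1$ and $g\in\mathcal C_k$.*

### 2.3. Property Elicitation

**Definition 2** *The property elicited by $\ell$ assigns to each compactly supported probability measure $Q$ on $\mathcal Y$ the set*
$$\Gamma_\ell(Q)=\operatorname*{argmin}_{x\in\mathcal X}\int\ell(x,y)\,dQ(y).$$

Let $(U,V)$ be a random element of $K^k\times K$, where $K\subseteq\mathcal Y$ is compact. We compute conditional expectations using a regular conditional distribution $Q_u$ on $K$ of $V$ given $U=u$. Thus
$$\operatorname*{argmin}_{x\in\mathcal X}\mathbb E[\ell(x,V)\mid U]=\Gamma_\ell(Q_U).$$
When we say that $c$ belongs to this set with probability one (wp1), a single null set must serve for all competitors $x$.

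## 3. A Switching Lemma

After recalling the measure theory we need, we characterize the optimality of $c$ under one fixed distribution.

### 3.1. Weak Convergence and Regularity

We use two textbook facts (see, for example, Dudley, 2002).

**(W)** Any sequence of probability measures concentrated on a compact set $L\subseteq\mathbb R^p$ has a weakly convergent subsequence. The limit of such a subsequence is concentrated on $L$, and along it the integrals of each continuous $f:L\to\mathbb R$ converge to the integral under the limit.

**(R)** Under a probability measure on $\mathbb R^p$, every Borel set of positive measure contains a compact set of positive measure.

A *weak limit* of a sequence of measures will mean a limit along some subsequence. We identify it with a random vector having that law.

### 3.2. Continuous Losses

**Lemma 3 (Switching)** *Assume B1–B3. Let $c\in\mathcal X$, let $K\subseteq\mathcal Y$ be compact, and let $(U,V)$ be a random element of $K^k\times K$. Then*
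$$\mathbb E\,\Delta(g(U),V)\ge0\quad\text{for all }g\in\mathcal C_k\tag{1}$$
*if and only if*
$$c\in\operatorname*{argmin}_{x\in\mathcal X}\mathbb E[\ell(x,V)\mid U]\quad\text{wp1}.\tag{2}$$

**Proof** Put $h(x,u)=\int_K\Delta(x,v)\,dQ_u(v)$. This function is Borel in $u$, and it is continuous in $x$ because $\Delta$ is continuous and $K$ is compact. Condition (2) says that, with probability one, $h(x,U)\ge0$ for all $x$. It therefore gives $\mathbb E\,\Delta(g(U),V)=\mathbb E\,h(g(U),U)\ge0$, which is (1).

Suppose that (2) fails. By continuity, the event that $h(x,U)<0$ for some $x$ is the union of the events $\{h(x,U)<0\}$ over a countable dense subset of $\mathcal X$. Fix an $x$ for which this event has positive probability. By (R), there is a compact set $F\subseteq K^k$ with $\mathbb P(U\in F)>0$ on which $h(x,\cdot)<0$. Define
$$g_j(u)=c+e^{-j\operatorname{dist}(u,F)}\,(x-c),\qquad u\in\mathcal Y^k,\ j\ge1.\tag{3}$$
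Each $g_j$ is continuous with values in the segment $[c,x]\subseteq\mathcal X$, so $g_j\in\mathcal C_k$. Moreover, $g_j=x$ on $F$ and $g_j\to c$ off $F$. Since $\Delta$ is continuous on the compact set $[c,x]\times K$ and $\Delta(c,\cdot)=0$, bounded convergence gives
$$\lim_{j\to\infty}\mathbb E\,\Delta(g_j(U),V)=\mathbb E\big[\mathbf 1_F(U)\,\Delta(x,V)\big]=\mathbb E\big[\mathbf 1_F(U)\,h(x,U)\big]<0 .$$
Hence (1) fails for $g_j$ when $j$ is large. ■

## 4. Characterization by Weak Limits

It remains to identify the limit points of the regret with the expectations in (1).

### 4.1. Principal Result

The empirical measure of the first $n$ sliding blocks of length $m$ in $\mathbf y$ is
$$\mu_{n,m}=\frac1n\sum_{i=0}^{n-1}\delta_{(y_{i+1},\ldots,y_{i+m})}.$$
A random vector $(Y_1,\ldots,Y_m)$ is *stationary* if any two blocks of consecutive coordinates of equal length have the same law. The next result is Theorem 9 of Frongillo and Nobel (2020), with A1–A5 weakened to B1–B3. (The bound $k\le n-1$ printed there should read $k\le m-1$.)

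**Theorem 4** *Assume B1–B3. For $c\in\mathcal X$ and a bounded sequence $\mathbf y\in\mathcal Y^{\mathbb N}$, conditions (i) and (ii) are equivalent.*

*(i) $\mathbf y$ is $\ell$-memoryless for $c$.*

*(ii) Whenever $m\ge1$ and $(Y_1,\ldots,Y_m)$ is a weak limit of $\{\mu_{n,m}\}_{n\ge1}$, this vector is bounded and stationary, and*
$$c\in\operatorname*{argmin}_{x\in\mathcal X}\mathbb E[\ell(x,Y_{k+1})\mid Y_1^k]\quad\text{wp1}\tag{4}$$
*for $1\le k\le m-1$.*

**Proof** Let $K$ be the closure of $\{y_1,y_2,\ldots\}$, a compact subset of $\mathcal Y$. By (W), each weak limit of $\{\mu_{n,m}\}$ is concentrated on $K^m$, and so is bounded. It is also stationary: for $r<m$ and continuous $f:K^r\to\mathbb R$, the $\mu_{n,m}$-integral of $f(u_2^{r+1})-f(u_1^r)$ telescopes to $O(1/n)$. Taking $r=m-1$ shows that $Y_2^m$ and $Y_1^{m-1}$ have the same law, and hence so do all blocks of equal length.

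For $k<m$, the first $k+1$ coordinates of $\mu_{n,m}$ have law $\mu_{n,k+1}$, and projection preserves weak convergence. Thus (ii) amounts to

*(ii′) for every $k\ge1$, every weak limit of $\{\mu_{n,k+1}\}$ satisfies (4).*

Fix $k\ge1$ and $g\in\mathcal C_k$. The function $(u,v)\mapsto\Delta(g(u),v)$ is continuous, hence bounded, on $K^k\times K$. Since the two averages below differ only in $k$ initial and $k$ final terms,
$$R_n(g)=\int\Delta(g(u),v)\,d\mu_{n,k+1}(u,v)+O(1/n).$$
So $R_n(g)$ is bounded, and it tends to $\mathbb E\,\Delta(g(Y_1^k),Y_{k+1})$ along any subsequence on which $\mu_{n,k+1}$ converges weakly to $(Y_1,\ldots,Y_{k+1})$. By (W), every subsequence has a further subsequence of this kind. These expectations are therefore exactly the limit points of $R_n(g)$.

It follows that (i) holds if and only if, for every $k\ge1$ and every weak limit of $\{\mu_{n,k+1}\}$,
$$\mathbb E\,\Delta(g(Y_1^k),Y_{k+1})\ge0\quad\text{for all }g\in\mathcal C_k .$$
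By Lemma 3 with $(U,V)=(Y_1^k,Y_{k+1})$, this is (ii′). ■

### 4.2. Dependence on the Elicited Property

Condition (4) involves the loss only through $\Gamma_\ell$. Consequently, Corollary 11 of Frongillo and Nobel (2020) extends to all continuous losses.

**Corollary 5** *Assume B1–B2, and let $\ell$ and $\ell'$ be jointly continuous losses with $\Gamma_\ell=\Gamma_{\ell'}$. For each $c\in\mathcal X$, the same bounded sequences are memoryless for $c$ under $\ell$ and under $\ell'$.*

## 5. Non-Differentiable and Non-Convex Losses

The cases that previously needed separate arguments all fall under Theorem 4.

**Losses with kinks.** Theorem 10 of Frongillo and Nobel (2020) assumes that the one-dimensional weak limits give no mass to the outcomes at which the loss has a kink at $c$. Theorem 4 removes this assumption. For example, take $\mathcal X=\mathcal Y=\mathbb R$ and the pinball loss $\ell(x,y)=(\mathbf 1\{x\ge y\}-\alpha)(x-y)$, with $0<\alpha<1$. Its minimizers are the $\alpha$-quantiles. A bounded sequence is therefore memoryless for $c$ exactly when all its weak limits satisfy
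$$\mathbb P(Y_{k+1}<c\mid Y_1^k)\le\alpha\le\mathbb P(Y_{k+1}\le c\mid Y_1^k)\quad\text{wp1}.$$
Atoms at $c$ are permitted. In particular, the result covers $y_i=1/i$, which Frongillo and Nobel use to show that orthogonality can fail for absolute loss. All its weak limits are identically zero, so it is memoryless for $0$.

**Composite losses.** If $\hat\ell$ and $\psi$ are continuous, then $\ell(x,y)=\hat\ell(\psi(x),y)$ satisfies B3. This gives their Proposition 17, without requiring the link $\psi$ to be invertible.

**Bregman divergences.** Let $\ell(x,y)=G(y)-G(x)-\langle\nabla G(x),y-x\rangle$, where $G$ is convex and is differentiable on the open convex set $\mathcal X$. The term $G(y)$ cancels from every loss difference and may be deleted. What remains is jointly continuous, because a differentiable convex function has a continuous gradient. Theorem 4 then applies, without the convex conjugates used for their Proposition 18.

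## 6. Discussion

The characterization of memoryless sequences rests on the compactness of empirical measures and on the ability of a predictor to move continuously between two predictions. Convexity of $\mathcal X$ enters only in (3), where any path from $c$ to $x$ could replace the segment. Theorem 4 thus holds for every path-connected $\mathcal X\subseteq\mathbb R^d$.

Some assumption on $\mathcal X$ is necessary. Take squared loss with $\mathcal X=\{-1,1\}$, $\mathcal Y=[-1,1]$, and $y_i=(-1)^i$. Every continuous predictor is constant, and both constants have limiting average loss $2$, so $\mathbf y$ is memoryless for $c=1$. Yet in the weak limit $Y_2=-Y_1$, and (4) fails on the event $\{Y_1=1\}$, which has probability $1/2$.

The proof does not address unbounded sequences or discontinuous losses. In those settings, weak convergence alone no longer determines the limiting regret.

## References

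Guy Bouchitté and Michel Valadier. Integral representation of convex functionals on a space of measures. *Journal of Functional Analysis*, 80(2):398–420, 1988.

Timo Dimitriadis, Tobias Fissler, and Johanna Ziegel. Characterizing M-estimators. arXiv:2208.08108, 2022.

Richard M. Dudley. *Real Analysis and Probability*. Cambridge University Press, 2002.

Rafael Frongillo and Andrew Nobel. Memoryless sequences for differentiable losses. In *Proceedings of the Conference on Learning Theory*, PMLR 65:925–939, 2017.

Rafael Frongillo and Andrew Nobel. Memoryless sequences for general losses. *Journal of Machine Learning Research*, 21(80):1–28, 2020.

Hajo Holzmann and Matthias Eulert. The role of the information set for forecasting—with applications to risk management. *The Annals of Applied Statistics*, 8(1):595–621, 2014.

Andrew B. Nobel. Some stochastic properties of memoryless individual sequences. *IEEE Transactions on Information Theory*, 50(7):1497–1505, 2004.

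R. Tyrrell Rockafellar and Roger J.-B. Wets. *Variational Analysis*. Springer, 1998.

Ingo Steinwart, Don Hush, and Clint Scovel. Function classes that approximate the Bayes risk. In *Proceedings of the Conference on Learning Theory*, 2006.
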